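\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Deep}{\texttt{DFMOdeep}}
\newcommand{\Strong}{\texttt{DFMOstrong}}
\newcommand{\Refine}{\texttt{Refine}}
\newcommand{\Descent}{\texttt{Descent}}

\title{Optimal worst-case evaluation complexity of list-based derivative-free methods for multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
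We study how many function evaluations an \emph{a posteriori} derivative-free method needs to make every point of its non-dominated list $\eps$-Pareto critical, for $q\ge2$ smooth nonconvex objectives in $n$ variables. Liuzzi and Lucidi proved the bound $\cO(n^{q+1}L(\eps)\eps^{-2q})$, where $L(\eps)$ is the largest list size, assuming that the search directions always contain a good common descent direction. We give an algorithm, \Deep, that needs no such assumption and uses $\cO(nL(\eps)^{(q-2)/(q-1)}\eps^{-2})$ evaluations. This is never more than $\cO(n\eps^{-2(q-1)})$, and for two objectives it is the single-objective bound. We also prove a matching lower bound. In high dimension, the deterministic complexity of turning a list of $N$ points into an $\eps$-critical list that weakly dominates it is $\Theta(n(N+N^{(q-2)/(q-1)}\eps^{-2}))$, with constants independent of $n$, $q$ and $N$.
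\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_q:\R^n\to\R$, $q\ge2$, be smooth and possibly nonconvex. The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x)=(f_1(x),\dots,f_q(x))^\top
\end{equation}
when the only available operation is an \emph{evaluation}, that is, the exact computation of the vector $F(x)$ at a chosen point.

For a single objective, the worst-case complexity (WCC) of finding a gradient of norm at most $\eps$ is well understood in high dimension. The $\cO(\eps^{-2})$ bound of gradient descent is optimal \cite{carmon}, and direct search has the same dependence on $\eps$ \cite{vicente}. Finite differences give $\cO(n\eps^{-2})$ evaluations. Lower bounds of this order were recently obtained by Peng, Tang and Jia \cite{peng} for deterministic algorithms and by Xia and Yuan \cite{xia} for randomized ones.

With several objectives, one $\eps$-Pareto critical point can still be found in $\cO(\eps^{-2})$ iterations, with gradients \cite{fvv} or without them \cite{cdgr}; see \cite{sampaio} for lower bounds. The known bounds are much larger for \emph{a posteriori} methods, such as DMS \cite{dms} and DFMO \cite{dfmo}, which maintain a list of non-dominated points. Cust\'odio et al.\ \cite{cdgr} used the hypervolume indicator to bound the iterations of DMS by $\cO(\eps^{-2q})$ times a number of linked sequences. The same exponent appears for front descent methods \cite{lmp}. With derivatives of order $p$, Cristofari et al.\ \cite{hop} make the whole list $\eps$-critical in $\cO(L(\eps)\eps^{-q(p+1)/p})$ evaluations, where $L(\eps)$ is the largest list size.

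The closest work is that of Liuzzi and Lucidi \cite{ll}. Let $K_\eps$ be the set of iterations whose list contains a point that is not $\eps$-critical, and let $Nf_\eps$ be the number of evaluations spent to obtain a list with no such point. For their algorithm \Strong\ they prove \cite[Propositions 5 and 6, Table 1]{ll}
\begin{equation}\label{old}
|K_\eps|=\cO(n^q\eps^{-2q}),\qquad Nf_\eps=\cO(n^{q+1}L(\eps)\eps^{-2q}).
\end{equation}
Besides smoothness and boundedness, they assume that one of the $\cO(n)$ search directions always achieves a fixed fraction of the best common rate of descent \cite[Assumption 3]{ll}. This assumption comes from \cite{cdgr}. Positive spanning sets do not guarantee it, because the cone of common descent directions can be arbitrarily thin.

\subsection{Contribution and structure of the paper}

Throughout the paper,
\[
\kappa=\frac{q-2}{q-1}=1-\frac1{q-1}.
\]
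We define an algorithm, \Deep, that needs neither $\eps$ nor any problem constant as input. Under the smoothness and boundedness assumptions of \cite{ll} alone, Theorem~\ref{thm:main} replaces \eqref{old} by
\begin{equation}\label{new}
|K_\eps|=\cO(\log\eps^{-1}),\qquad Nf_\eps=\cO(nL(\eps)^{\kappa}\eps^{-2})\le\cO(n\eps^{-2(q-1)}).
\end{equation}
An iteration of \Deep\ does more work than one of \Strong, so the meaningful comparison is between the evaluation bounds. There, the exponents of $n$, $L(\eps)$ and $\eps^{-1}$ all decrease. The bound is also smaller than the $\cO(nL(\eps)\eps^{-2})$ cost of running an optimal single-point method from every point of the list.

The algorithm keeps exploring with the acceptance test of \Strong. For convex objectives with bounded level sets, its lists approximate the entire Pareto front in the limit (Corollary~\ref{cor:convex}). Theorem~\ref{thm:lower} shows that the order $nL(\eps)^\kappa\eps^{-2}$ is optimal in high dimension, among all deterministic methods whose final list weakly dominates the initial one.

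The saving comes from the order of the work. If all points take one step in turn, they can descend side by side for a long time. We instead complete the descent from one point before starting the next. A long descent then dominates the neighbouring points, which need not be processed, so only a few descents can be long.

Several ingredients are known. The descent direction is that of \cite{fs}, computed from finite differences as in \cite{moif,amaral}. Front descent methods \cite{lmp} also skip points that have become dominated. Lemma~\ref{lem:pack} is a form of the standard size bound for approximate Pareto sets \cite{py}, and Corollary~\ref{cor:convex} uses the smooth Tchebycheff function of \cite{lin}. The scalar function in the lower bound adapts the chain of \cite{carmon}. For $N=1$, a bound of that order is already in \cite{peng}. The new elements are the amortized estimate of Proposition~\ref{prop:depth}, the resulting bound \eqref{new}, and the matching dependence of the lower bound on the list size.

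Section~\ref{sec:not} fixes the notation. Section~\ref{sec:alg} defines and analyzes \Deep. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} compares the results. A technical lemma is proved in the appendix.

\section{Notation and preliminary material}\label{sec:not}

Vector inequalities are componentwise: $u\le v$ allows $u=v$, and $u<v$ means $u_i<v_i$ for every $i$. The norm $\|\cdot\|$ is Euclidean, $e_1,\dots,e_n$ are the coordinate vectors, $D=\{\pm e_1,\dots,\pm e_n\}$, and $\one=(1,\dots,1)^\top\in\R^q$.

\begin{definition}[Covering and lists]
A point $x$ \emph{covers} $y$ if $F(x)\le F(y)$. It \emph{dominates} $y$ if, in addition, $F(x)\ne F(y)$. A set covers $y$ if one of its points does, and it covers a set $Y$ if it covers every point of $Y$. A \emph{list} is a finite set in which no point covers another. If a list $X$ does not cover $y$, then $X\oplus y$ is the list obtained by deleting the points covered by $y$ and adding $y$.
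\end{definition}

Covering is transitive, and $X\oplus y$ covers $X\cup\{y\}$. Lists are stored with their function values. We are given an initial list $X_0$, and we fix $x_0\in X_0$. The next two assumptions are Assumptions 1 and 2 of \cite{ll}. They are in force throughout.

\begin{ass}\label{a1}
Each $f_i$ is differentiable, and its gradient is $\Lm$-Lipschitz.
\end{ass}

\begin{ass}\label{a2}
On the set $S$ of points not dominated by $x_0$, each $f_i$ has a finite infimum $f_i^{\min}$ and a finite supremum $f_i^{\max}$. We let $H>0$ be an upper bound on $\max_i(f_i^{\max}-f_i^{\min})$.
\end{ass}

Since $x_0\in S$ and $x_0$ covers every point outside $S$, we have $f_i\ge f_i^{\min}$ on all of $\R^n$. Every list that covers $x_0$ is contained in $S$. We will also use two standard inequalities for a function $h$ with $\ell$-Lipschitz gradient:
\begin{equation}\label{std}
|h(x+d)-h(x)-\nabla h(x)^\top d|\le\tfrac{\ell}{2}\|d\|^2,\qquad \|\nabla h(x)\|^2\le2\ell\,(h(x)-\inf h).
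\end{equation}

The criticality measures of a point \cite{fs} and of a list \cite{ll} are
\[
\mu(x)=-\min_{\|d\|\le1}\max_{i}\nabla f_i(x)^\top d,\qquad \Gamma(X)=\max_{x\in X}\mu(x).
\]
A point is Pareto critical exactly when $\mu(x)=0$. It is called $\eps$-critical when $\mu(x)\le\eps$.

The following lemma expresses the fact that the image of a list is $(q-1)$-dimensional.

\begin{lemma}\label{lem:pack}
Let $X\subseteq S$ be a list with $\|F(x)-F(y)\|_\infty\ge\delta>0$ for all distinct $x,y\in X$. Then $|X|\le(1+4H/\delta)^{q-1}$.
\end{lemma}

\begin{proof}
Let $\Pi(x)=(f_i(x)-f_q(x))_{i<q}$. The set $\Pi(S)$ lies in a cube of side $2H$ in $\R^{q-1}$. For distinct $x,y\in X$, the vector $v=F(x)-F(y)$ has both a positive and a negative component. Hence
\[
\delta\le\|v\|_\infty\le\max_iv_i-\min_iv_i\le2\|\Pi(x)-\Pi(y)\|_\infty .
\]
The open cubes of side $\delta/2$ centred at the points $\Pi(x)$, $x\in X$, are therefore disjoint. They lie in a cube of side $2H+\delta/2$, and comparing volumes gives the claim.
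\end{proof}

\section{A derivative-free multi-objective algorithm with optimal complexity}\label{sec:alg}

An iteration of \Deep\ has two phases. The first enlarges the list by \emph{polling} its points along the coordinate directions with a stepsize $\beta$. The set $M$ records the points already polled with the current $\beta$, and $\beta$ is halved when no unpolled point remains. This phase is suspended when its budget is used up, and it resumes at the next iteration.

The second phase, \Refine, makes the whole list approximately critical. It runs \Descent\ to completion from each point that is not covered by the result of an earlier descent.

\begin{algorithm}[ht]
\caption{\Deep}
\begin{algorithmic}[1]
\State \textbf{data.} a list $X_0$, $\gamma>0$, $\alpha_0>0$
\State set $\beta\gets\alpha_0$, $M\gets\emptyset$
\For{$k=0,1,\dots$}
\State set $\alpha_k\gets2^{-k}\alpha_0$, $Y\gets X_k$, $p\gets0$
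\While{$\beta\ge\alpha_k$ and $p<2|Y|+4^k|Y|^\kappa$}
\If{$Y\subseteq M$}
\State set $\beta\gets\beta/2$, $M\gets\emptyset$
\Else
\State select any $x\in Y\setminus M$ and set $M\gets M\cup\{x\}$, $p\gets p+1$
\ForAll{$d\in D$}
\If{$F(x+\beta d)\not>F(x')-\gamma\beta^2\one$ for all $x'\in Y$}
\State set $Y\gets Y\oplus(x+\beta d)$ \Comment{insertion}
\EndIf
\EndFor
\EndIf
\EndWhile
\State set $Y_k\gets Y$, $p_k\gets p$, $X_{k+1}\gets\Refine(Y_k,\alpha_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Refine(X,\alpha)$}
\begin{algorithmic}[1]
\State set $Z\gets\emptyset$
\ForAll{$y\in X$, in order of nondecreasing $f_1$}
\If{$Z$ does not cover $y$}
\State set $Z\gets Z\oplus\Descent(y,\alpha)$
\EndIf
\EndFor
\State \textbf{return} $Z$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Descent(y,\alpha)$}
\begin{algorithmic}[1]
\State set $z\gets y$, $t\gets\alpha/\sqrt n$
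\Loop
\State set $v_i\gets\sum_{j=1}^n t^{-1}\big(f_i(z+te_j)-f_i(z)\big)e_j$ for $i=1,\dots,q$
\State let $d$ minimize $\max_iv_i^\top d$ subject to $\|d\|\le1$
\State \textbf{if} $F(z+\alpha d)\le F(z)-\gamma\alpha^2\one$ \textbf{then} set $z\gets z+\alpha d$ \textbf{else return} $z$
\EndLoop
\end{algorithmic}
\end{algorithm}

The analysis uses the constants
\[
\hat c=\gamma+\tfrac32\Lm,\qquad \rho=\frac{H}{\gamma\alpha_0^2},\qquad A=2+6\rho .
\]

\subsection{Preliminary results}

We bound in turn the cost of one descent, the total decrease over all descents in a call of \Refine, and the size of the lists.

\begin{lemma}\label{lem:descent}
$\Descent(y,\alpha)$ returns a point $z$ that covers $y$ and satisfies $\mu(z)\le\hat c\alpha$. It uses at most $(n+1)(1+\delta/(\gamma\alpha^2))$ evaluations, where $\delta=\min_i(f_i(y)-f_i(z))$.
\end{lemma}

\begin{proof}
Each pass through the loop costs $n+1$ evaluations. Every pass but the last lowers all objectives by at least $\gamma\alpha^2$. Since the objectives are bounded below, the procedure stops, $z$ covers $y$, and the evaluation bound holds.

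Consider the last pass. By \eqref{std}, $\|v_i-\nabla f_i(z)\|\le\sqrt n\,\Lm t/2=\Lm\alpha/2$. Comparing $d$ with a direction attaining $\mu(z)$ gives $\max_iv_i^\top d\le-\mu(z)+\Lm\alpha/2$. Thus $\nabla f_i(z)^\top d\le-\mu(z)+\Lm\alpha$ for every $i$, and
\[
f_i(z+\alpha d)\le f_i(z)-\alpha\mu(z)+\tfrac32\Lm\alpha^2,\qquad i=1,\dots,q .
\]
If $\mu(z)\ge\hat c\alpha$, the step would have been accepted.
\end{proof}

The operation $\oplus$ in \Refine\ is well defined: if $Z$ covered the output of \Descent, it would cover the input too. The next proposition is the central estimate of the paper.

\begin{proposition}\label{prop:depth}
Let $X\subseteq S$ be a list of $N$ points. Let $y^1,\dots,y^s$ be the successive points from which $\Refine(X,\alpha)$ calls \Descent, and let $z^1,\dots,z^s$ be the outputs. Put $\delta_l=\min_i(f_i(y^l)-f_i(z^l))$. Then
\[
\sum_{l=1}^s\delta_l\le10HN^\kappa .
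\]
\end{proposition}

\begin{proof}
We have $0\le\delta_l\le H$. Let $l<m$. When $y^m$ is examined, $Z$ covers $z^l$ but not $y^m$. So $z^l$ does not cover $y^m$, and for some index $i$,
\begin{equation}\label{key}
f_i(y^m)<f_i(z^l)\le f_i(y^l)-\delta_l .
\end{equation}
We distinguish two cases.
\begin{itemize}
\item[(a)] $q=2$. The ordering gives $f_1(y^{l+1})\ge f_1(y^l)$, so \eqref{key} with $m=l+1$ must hold for $i=2$. Hence $\delta_l<f_2(y^l)-f_2(y^{l+1})$ for $l<s$. Also $\delta_s\le f_2(y^s)-f_2^{\min}$. Summing, $\sum_l\delta_l\le f_2(y^1)-f_2^{\min}\le H$.

\item[(b)] $q\ge3$. Let $\delta_{(j)}$ be the $j$-th largest of the $\delta_l$, and suppose that it is positive. The points $y^l$ with $\delta_l\ge\delta_{(j)}$ form a list of at least $j$ points. By \eqref{key}, their values are pairwise at least $\delta_{(j)}$ apart in the maximum norm. Lemma~\ref{lem:pack} and $\delta_{(j)}\le H$ give $j\le(5H/\delta_{(j)})^{q-1}$, that is, $\delta_{(j)}\le5Hj^{\kappa-1}$. This also holds when $\delta_{(j)}=0$. Since $s\le N$ and $\kappa\ge1/2$,
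\[
\sum_{l=1}^s\delta_l\le5H\int_0^Nt^{\kappa-1}\,dt=\frac{5H}{\kappa}N^\kappa\le10HN^\kappa .\qedhere
\]
\end{itemize}
\end{proof}

This yields a bound that applies to any list, whichever method produced it.

\begin{proposition}\label{prop:refine}
Let $X\subseteq S$ be a list of $N$ points. Then $\Refine(X,\alpha)$ returns a list $Z$ that covers $X$, with $|Z|\le N$ and $\Gamma(Z)\le\hat c\alpha$. It uses at most
\[
(n+1)\Big(N+\frac{10HN^\kappa}{\gamma\alpha^2}\Big)
\]
evaluations. In particular, for $\gamma=\frac32\Lm$ and $\alpha=\eps/(3\Lm)$, it achieves $\Gamma(Z)\le\eps$ with at most
\begin{equation}\label{oneshot}
(n+1)\big(N+60\,N^\kappa\Lm H\eps^{-2}\big)
\end{equation}
evaluations.
\end{proposition}

\begin{proof}
Each $y\in X$ is covered by $Z$ after it has been examined, and it stays covered. Each call of \Descent\ adds one point to $Z$, and there are at most $N$ calls. The remaining claims follow from Lemma~\ref{lem:descent}, summed over the calls, and Proposition~\ref{prop:depth}.
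\end{proof}

\begin{remark}
Proposition~\ref{prop:depth} uses only the fact that the output of \Descent\ covers its input. Any monotone routine whose steps, except the last, lower all objectives by at least $\delta$ therefore refines a list in at most $N+10HN^\kappa/\delta$ steps. For the $p$-th order steps of \cite[Remark 4]{hop}, $\delta$ has order $\eps^{(p+1)/p}$.
\end{remark}

In \Deep, every list held in $Y$ covers all the earlier ones. In particular it covers $x_0$ and lies in $S$. Suppose that $y$ is inserted with stepsize $\beta$, and that $y'$ belonged to $Y$ at some earlier time. Applying the acceptance test to a current point that covers $y'$ gives $f_i(y)\le f_i(y')-\gamma\beta^2$ for some $i$. Hence
\begin{equation}\label{sep}
\|F(y)-F(y')\|_\infty\ge\gamma\beta^2 .
\end{equation}
Let $N_k$ be the largest cardinality of $Y$ during iteration $k$.

\begin{lemma}\label{lem:iter}
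Every iteration of \Deep\ terminates, and $N_k\le|X_0|+(A4^k)^{q-1}$. Iteration $k$ uses at most
\[
8n|X_0|+2n(9+34\rho)\,4^kN_k^\kappa
\]
evaluations.
\end{lemma}

\begin{proof}
All insertions of iteration $k$ have $\beta\ge\alpha_k$. By \eqref{sep} and Lemma~\ref{lem:pack}, at most $(1+4\rho4^k)^{q-1}$ of the points inserted in this iteration can be in $Y$ at the same time. Thus $N_k\le|X_k|+((1+4\rho)4^k)^{q-1}$. Since $|X_{k+1}|\le N_k$, induction gives
\[
N_k\le|X_0|+\Big((1+4\rho)\sum_{j=0}^k4^j\Big)^{q-1}\le|X_0|+(A4^k)^{q-1}.
\]
The \textbf{while} loop halves $\beta$ at most $k+1$ times and makes $p_k\le3N_k+4^kN_k^\kappa$ polls, so it terminates.

A poll costs $2n$ evaluations, and $n+1\le2n$. By Proposition~\ref{prop:refine}, the iteration costs at most $2n\big(4N_k+(1+10\rho)4^kN_k^\kappa\big)$. Finally, $(q-1)(1-\kappa)=1$ gives
\[
N_k-|X_0|\le\min\{N_k,(A4^k)^{q-1}\}\le N_k^\kappa\,A4^k,
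\]
and $4A+1+10\rho=9+34\rho$.
\end{proof}

\subsection{Worst-case complexity of \Deep}

We can now state the main result. As in \cite{ll}, let $K_\eps=\{k\ge0:\Gamma(X_k)>\eps\}$.

\begin{theorem}\label{thm:main}
Let $0<\eps\le\hat c\alpha_0$, $k_\eps=\lceil\log_2(\hat c\alpha_0/\eps)\rceil$ and $L(\eps)=\max_{k\le k_\eps}N_k$.
\begin{itemize}
\item[(i)] $\Gamma(X_k)\le\eps$ for every $k>k_\eps$. In particular, $|K_\eps|\le k_\eps+1$.
\item[(ii)] The number $Nf_\eps$ of evaluations used to compute $X_{k_\eps+1}$ satisfies
\[
Nf_\eps\le\Big(96\alpha_0^2+\frac{363H}{\gamma}\Big)\hat c^{\,2}\;n\,L(\eps)^\kappa\,\eps^{-2}+8n|X_0|(k_\eps+1).
\]
\item[(iii)] $L(\eps)\le|X_0|+(4A\hat c^{\,2}\alpha_0^2\eps^{-2})^{q-1}$. Hence, for fixed $q$ and $|X_0|$, $Nf_\eps=\cO(n\eps^{-2(q-1)})$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:refine}, $\Gamma(X_{k+1})\le\hat c\alpha_02^{-k}$, which gives (i). Next, $4^{k_\eps}\le4\hat c^{\,2}\alpha_0^2\eps^{-2}$, so
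\[
\sum_{k=0}^{k_\eps}4^k\le\tfrac{16}{3}\hat c^{\,2}\alpha_0^2\eps^{-2}.
\]
Summing the evaluation bound of Lemma~\ref{lem:iter} over $k\le k_\eps$, with $\rho\alpha_0^2=H/\gamma$, gives (ii). Point (iii) follows from the size bound of the same lemma and the identity $2(q-1)\kappa+2=2(q-1)$.
\end{proof}

Point (i) also settles asymptotic convergence.

\begin{corollary}
The lists of \Deep\ satisfy $\Gamma(X_k)\to0$. Consequently $\mu(x_k)\to0$ for every choice of points $x_k\in X_k$.
\end{corollary}

\begin{remark}
One complete exploration of a list of size $L(\eps)$, which is the unit of work of \Strong, costs on the order of $nL(\eps)$ evaluations or more. Measured in this unit, the bound in (ii) is
\[
\cO\big(L(\eps)^{-1/(q-1)}\eps^{-2}+\log\eps^{-1}\big)\le\cO(\eps^{-2}).
\]
This is the figure to compare with the $\cO(n^q\eps^{-2q})$ iterations in \eqref{old}. Criticality is guaranteed for the lists $X_k$, and not for the intermediate lists $Y$.
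\end{remark}

\subsection{Exploration of the Pareto front}

A small value of $\Gamma$ says nothing about how much of the front has been found. We therefore check that the polling budget does not stall the exploration. Call a list $Y$ \emph{$\beta$-closed} if, for all $x\in Y$ and $d\in D$, some $x'\in Y$ satisfies
\begin{equation}\label{closed}
F(x+\beta d)>F(x')-\gamma\beta^2\one .
\end{equation}
This is what an unsuccessful iteration of \Strong\ certifies when its directions are $D$ and its stepsizes equal $\beta$.

\begin{proposition}\label{prop:closed}
For every $l\ge0$, \Deep\ produces an $\alpha_l$-closed list within $\cO(n\alpha_l^{-2q})$ evaluations. The hidden constant depends only on $q$, $|X_0|$, $H$, $\gamma$ and $\alpha_0$.
\end{proposition}

\begin{proof}
Right after $x+\beta d$ has been tested, \eqref{closed} holds for some $x'\in Y$; if the point was inserted, take $x'=x+\beta d$. By covering, this remains true for all later lists. So $Y$ is $\beta$-closed whenever $\beta$ is about to be halved. It suffices to bound the part of the run in which $\beta\ge\alpha_l$.

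By \eqref{sep}, the points inserted while $\beta\ge\alpha_j$ have $\gamma\alpha_j^2$-separated values in a cube of side $H$. There are thus at most $I_j=(1+\rho4^j)^q$ of them. Since \Refine\ does not increase cardinality, $|Y|\le|X_0|+I_j$ as long as $\beta\ge\alpha_j$.

The iterations $k<l$ cost $\cO(n4^{l(q-1)})$ in total, by Lemma~\ref{lem:iter}. Consider any later moment at which $\beta\ge\alpha_l$ still holds. Let $P$ be the number of polls made so far in iterations $k\ge l$. If such an iteration has reached \Refine, its loop ended with $\beta\ge\alpha_l\ge\alpha_k$, and so
\[
p_k\ge2|Y_k|+4^k|Y_k|^\kappa .
\]
That call of \Refine\ then costs at most $2n(1+10\rho)p_k$ evaluations and returns at most $p_k/2$ points.

The number $|Y\setminus M|$ falls by one whenever a point is selected for polling. It rises by at most one at an insertion, by at most $|Y|$ at a halving, and by at most $|X_{k+1}|$ at a call of \Refine. Therefore
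\[
P\le(|X_0|+I_l)+I_l+\sum_{j<l}(|X_0|+I_j)+\frac P2 .
\]
Hence $P=\cO(4^{lq})$, and the total cost so far is $\cO(n4^{lq})$. Each completed iteration counted here has $p_k\ge1$, so $\beta$ eventually drops below $\alpha_l$.
\end{proof}

For convex objectives, closedness implies that no part of the Pareto front is missed.

\begin{corollary}\label{cor:convex}
Suppose that every $f_i$ is convex and that $S$ has finite diameter $R_S$. Let $Y\subseteq S$ be a nonempty $\beta$-closed list. Then, for every $w\in\R^n$, some $y\in Y$ satisfies $F(y)\le F(w)+\eta\one$, where
\[
\eta=\sqrt n\,R_S\big(\gamma+\tfrac12\Lm\big)\beta+2\big(\sqrt n\,R_S\Lm H\beta\ln q\big)^{1/2}.
\]
Consequently, the lists of \Deep\ satisfy
\[
\lim_{k\to\infty}\ \sup_{w\in\R^n}\ \min_{x\in X_k}\ \max_i\big(f_i(x)-f_i(w)\big)=0 .
\]
\end{corollary}

\begin{proof}
We may assume $w\in S$, since otherwise we can replace $w$ by $x_0$. For $\tau>0$, consider the convex function
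\[
\phi(x)=\tau\ln\sum_{i=1}^q\exp\big((f_i(x)-f_i(w))/\tau\big),
\]
and let $y$ minimize $\phi$ over $Y$. By \eqref{closed}, $\phi(y+\beta d)>\phi(y)-\gamma\beta^2$ for all $d\in D$.

We have $\nabla\phi(y)=\sum_i\lambda_i\nabla f_i(y)$, where the weights $\lambda_i$ sum to one and are proportional to the exponentials above. By \eqref{std}, $\|\nabla f_i(y)\|^2\le2\Lm H$. Using \eqref{std} again and then Hoeffding's lemma,
\begin{align*}
\phi(y+\beta d)-\phi(y)&\le\tfrac12\Lm\beta^2+\tau\ln\sum_i\lambda_i\exp\big(\beta\nabla f_i(y)^\top d/\tau\big)\\
&\le\beta\nabla\phi(y)^\top d+\big(\tfrac12\Lm+\Lm H/\tau\big)\beta^2 .
\end{align*}
As this holds for all $d\in D$, we get $\|\nabla\phi(y)\|\le\sqrt n\,\beta(\gamma+\frac12\Lm+\Lm H/\tau)$. By convexity and $\phi(w)=\tau\ln q$,
\[
\max_i(f_i(y)-f_i(w))\le\phi(y)\le\tau\ln q+R_S\|\nabla\phi(y)\| .
\]
The choice $\tau^2=\sqrt n\,R_S\Lm H\beta/\ln q$ gives the first claim. The second follows from Proposition~\ref{prop:closed}, because later lists cover earlier ones and the supremum is nonnegative.
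\end{proof}

\section{A matching lower bound}\label{sec:lower}

List-based methods discard a point only in favour of one that covers it, so their lists always cover $X_0$. This is the only structural property that we impose.

\begin{definition}[Refinement problem]
A method is given $\eps$, $\Lm$, $H$, a list $X_0$ of $N$ points with their values, and an evaluation oracle for a function $F$ satisfying Assumptions~\ref{a1} and~\ref{a2}. A point is \emph{known} if it is in $X_0$ or has been evaluated. The method must return a list $X$ of known points that covers $X_0$ and satisfies $\Gamma(X)\le\eps$.
\end{definition}

We write $E=\Lm H\eps^{-2}$. By \eqref{oneshot}, the refinement problem can be solved with $(n+1)(N+60N^\kappa E)$ evaluations.

\subsection{Preliminary results}

The hard instances contain $N$ independent scalar problems of the following kind.

\begin{definition}[Well]
A \emph{well} of depth $\Delta>0$ and radius $R$ is a function $g:\R^n\to[-\Delta,\Delta/2]$ with $(\Lm/4)$-Lipschitz gradient, such that $g(0)=0$ and $g(x)=\Delta/2$ for $\|x\|\ge R$. A point $x$ \emph{solves} $g$ if $g(x)\le0$ and $\|\nabla g(x)\|\le\eps$.
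\end{definition}

The radius of a well can always be increased. Wells are obtained by composition with
\[
\omega(t)=\begin{cases}t,&t\le0,\\ t-t^2/(2\Delta),&0\le t\le\Delta,\\ \Delta/2,&t\ge\Delta.\end{cases}
\]

\begin{lemma}\label{lem:trunc}
Let $h$ have an $(\Lm/20)$-Lipschitz gradient. Suppose that $h(0)=0$, $h\ge-\Delta$, and $h(x)\ge\Delta$ for $\|x\|\ge R$. Then $g=\omega\circ h$ is a well of depth $\Delta$ and radius $R$. Wherever $g(x)\le0$, we have $g(x)=h(x)$ and $\nabla g(x)=\nabla h(x)$.
\end{lemma}

\begin{proof}
Only the Lipschitz constant needs checking. Let $\ell=\Lm/20$. We have $\nabla g=\omega'(h)\nabla h$, where $\omega'$ takes values in $[0,1]$ and is $(1/\Delta)$-Lipschitz. On the open set $\{h>\Delta\}$, $\nabla g$ vanishes. At any other point, \eqref{std} gives $\|\nabla h\|^2\le4\ell\Delta$. The local Lipschitz modulus of $\nabla g$ there is at most $\ell+\|\nabla h\|^2/\Delta\le5\ell=\Lm/4$.
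\end{proof}

Fix a smooth function $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put $\chi(x)=\chi_0(\|x\|)$. The norms of $\nabla\chi$ and $\nabla^2\chi$ are bounded by an absolute constant $c_\chi$. Let
\[
\bar\Delta=\tfrac1{13}HN^{-1/(q-1)},\qquad m=\lceil2N^{1/(q-1)}\rceil\le3N^{1/(q-1)} .
\]
The vectors of $\{1,\dots,m\}^q$ have at most $qm$ different coordinate sums. Some sum is therefore shared by at least $m^{q-1}/q\ge2^{q-1}N/q\ge N$ of them. Choose distinct vectors $w^1,\dots,w^N$ with the same sum, and set
\[
a^j=\frac H4\one+\frac H{4m}w^j\in[H/4,H/2]^q,\qquad b=\frac{3H}4\one .
\]
Since $H/(4m)>\bar\Delta$, for $l\ne j$ there is an index $i$ with
\begin{equation}\label{gap}
a^l_i>a^j_i+\bar\Delta .
\end{equation}
Let $g_1,\dots,g_N$ be wells with common depth $\Delta\le\bar\Delta$ and common radius $R\ge(4c_\chi H/\Lm)^{1/2}$. Put $x^j=7jRe_1$, $X_0=\{x^1,\dots,x^N\}$, and
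\begin{equation}\label{hard}
F(x)=b+\sum_{j=1}^N\Big[\chi\Big(\frac{x-x^j}{R}\Big)\Big(a^j+\frac\Delta2\one-b\Big)+\Big(g_j(x-x^j)-\frac\Delta2\Big)\one\Big].
\end{equation}

\begin{lemma}\label{lem:hard}
The function \eqref{hard} has the following properties.
\begin{itemize}
\item[(i)] Its components have $(\Lm/2)$-Lipschitz gradients and take values in $[H/6,3H/4]$.
\item[(ii)] $F(x^j)=a^j$, and $X_0$ is a list. The value $F(x)$ depends on $g_j$ only if $\|x-x^j\|<R$.
\item[(iii)] If $x$ covers $x^j$, then $\|x-x^j\|<R$, $g_j(x-x^j)\le0$, and $\nabla f_i(x)=\nabla g_j(x-x^j)$ for all $i$. If also $\mu(x)\le\eps$, then $x-x^j$ solves $g_j$.
\item[(iv)] Every list that covers $X_0$ has exactly $N$ points.
\end{itemize}
\end{lemma}

\begin{proof}
The summands are supported in disjoint closed balls of radius $2R$. Their components have gradients with Lipschitz constant at most $c_\chi H/R^2+\Lm/4\le\Lm/2$. There are three kinds of points.
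\begin{itemize}
\item If $\|x-x^j\|<R$, then $F(x)=a^j+g_j(x-x^j)\one$.
\item If $R\le\|x-x^j\|\le2R$, then $F(x)$ is a convex combination of $a^j+\frac\Delta2\one$ and $b$, so $F(x)>a^j$.
\item Everywhere else, $F(x)=b$, and $b>a^j$ for all $j$.
\end{itemize}
Together with \eqref{gap}, this proves (i) and (ii).

A point within distance $2R$ of $x^l$ has $F(x)\ge a^l-\Delta\one$. By \eqref{gap}, it cannot cover $x^j$ for $j\ne l$. So a point that covers $x^j$ is of the first kind with index $j$. At such a point all the gradients coincide, and $\mu(x)=\|\nabla g_j(x-x^j)\|$. This proves (iii).

By (iii), a list covering $X_0$ contains $N$ distinct points $z^j$ with $z^j$ covering $x^j$. Every other point of $\R^n$ covers, or is covered by, one of the $z^j$. This proves (iv).
\end{proof}

\subsection{Worst-case complexity of the refinement problem}

We now show that both terms in \eqref{oneshot} are necessary.

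\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all $n,N\ge1$, $q\ge2$ and $E\ge C$. Every deterministic method for the refinement problem needs, in the worst case,
\begin{itemize}
\item[(i)] at least $nN$ evaluations;
\item[(ii)] at least $c\,n(N+N^\kappa E)$ evaluations, provided that $n/\ln(en)\ge EN^{-1/(q-1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $c_1$ be an absolute bound on the Hessian norm of $x\mapsto(u^\top x)\chi(x)$ for unit vectors $u$. Put $r=6c_1\eps/\Lm$ and $C=216c_1$. Take any instance \eqref{hard} with $R\ge r$; wells exist by Lemma~\ref{lem:trunc} applied to $h(x)=\Lm\|x\|^2/40$. Run the method, and let $z^j$ be a returned point that covers $x^j$. By Lemma~\ref{lem:hard}(iii), the ball of radius $2r$ about $z^j$ lies within distance $3R$ of $x^j$. These balls are therefore disjoint.

Suppose that the $j$-th ball contains fewer than $n$ evaluated points. Then it contains at most $n$ known points, one of which is $z^j$. Hence some unit vector $u$ is orthogonal to $y-z^j$ for every known point $y$ in this ball. The function
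\[
\psi(x)=3\eps\,u^\top(x-z^j)\,\chi\big((x-z^j)/r\big)
\]
vanishes at all known points. Its gradient is Lipschitz with constant $3c_1\eps/r=\Lm/2$, and $|\psi|\le6\eps r\le H/6$. By Lemma~\ref{lem:hard}(i), $F+\psi\one$ is an admissible instance, and the method returns the same list on it. For this instance,
\[
\mu(z^j)=\|\nabla g_j(z^j-x^j)+3\eps u\|\ge2\eps,
\]
a contradiction. So each of the $N$ balls contains at least $n$ evaluated points.

\smallskip
(ii) Let $h_U$ and $\ell_0\ge1$ be as in Lemma~\ref{lem:chain} of the appendix. Rescaling $x$ and $F$ leaves $E$ unchanged, so we may assume $\eps=1$ and $\Lm=20\ell_0$. Put
\[
T=\Big\lfloor\frac{\bar\Delta}{13}\Big\rfloor=\Big\lfloor\frac{EN^{\kappa-1}}{3380\,\ell_0}\Big\rfloor .
\]
If $T=0$, then $N^\kappa E<3380\ell_0N$ and (i) suffices. Assume $T\ge1$. The hypothesis on $n$ gives $n\ge3380\,T\ln(en)$. Let $\Delta=13T$ and $B=\lfloor n/4\rfloor$.

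By Lemmas~\ref{lem:chain} and~\ref{lem:trunc}, $\omega\circ h_U$ is a well of depth $\Delta$ for every orthonormal system $U=(u_1,\dots,u_T)$. It equals $\Delta/2$ whenever $\|x\|^2\ge52T$. We use the instance \eqref{hard} with wells of this form. The system $U$ of each well is chosen while the method runs.

Fix a well and translate its centre to the origin. Call a query $x$ \emph{active} for this well if $\|x\|^2<52T$. The answers to other queries do not depend on $U$. Divide the active queries into consecutive blocks of $B$ queries.

During block $t\le T$, only $u_1,\dots,u_{t-1}$ have been fixed. We answer by formula \eqref{chain}, with $\xi_s=u_s^\top x$ for $1\le s<t$ and $\xi_s=0$ for $s\ge t$. When the block ends, we choose a unit vector $u_t$ such that
\begin{itemize}
\item[(a)] $u_t$ is orthogonal to $u_1,\dots,u_{t-1}$ and to the queries of block $t$;
\item[(b)] $u_t^\top x\le1/2$ for every query $x$ of the earlier blocks.
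\end{itemize}
After block $T$, the well is fixed and we answer with its true values.

To see that $u_t$ exists, note that (a) defines a subspace of dimension $\nu\ge n-B-T\ge n/2$. Take an orthonormal basis of it. Let $u$ be the sum of the basis vectors with independent random signs, divided by $\sqrt\nu$. For a nonzero active query $x$, Hoeffding's inequality gives
\[
\Pr(u^\top x>1/2)\le\exp\Big(-\frac{\nu}{8\|x\|^2}\Big)\le\exp\Big(-\frac n{832\,T}\Big)\le(en)^{-4}.
\]
There are at most $BT\le n^2$ earlier active queries, so some choice of signs satisfies (b).

When the method stops, or has made $NBT$ evaluations, we close the unfinished blocks of all wells and choose the remaining vectors by the same rule. All answers agree with the resulting instance. Indeed, a query of block $t\le T$ has $u_t^\top x=0$ and $u_s^\top x\le1/2$ for $s>t$. The terms of \eqref{chain} with index larger than $t$ thus vanish both in the answer and in the true value, and the other terms coincide.

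If fewer than $NBT$ evaluations were made, some well received fewer than $BT$ active queries. Each of these queries, and also the centre, is orthogonal to some $u_t$. By Lemma~\ref{lem:chain}(ii) and Lemma~\ref{lem:trunc}, none of them solves the well. Inactive points do not solve it either, since its value there is $\Delta/2$. By Lemma~\ref{lem:hard}(iii), no list of known points covers $X_0$ and has $\Gamma\le\eps$. The method therefore needs at least
\[
NBT\ge N\cdot\frac n8\cdot\frac{EN^{\kappa-1}}{6760\,\ell_0}
\]
evaluations. Averaging this bound with (i) completes the proof.
\end{proof}

Combining the theorem with \eqref{oneshot} determines the complexity.

\begin{corollary}
If $E\ge C$ and $n/\ln(en)\ge EN^{-1/(q-1)}$, the deterministic evaluation complexity of the refinement problem is, up to absolute constant factors,
\[
n\Big(N+N^{\frac{q-2}{q-1}}\,\frac{\Lm H}{\eps^2}\Big).
\]
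\end{corollary}

\begin{remark}
For $T\ge1$, the bound $NBT$ does not use a stopping test. It also bounds the first time at which a method holds an $\eps$-critical list covering $X_0$. By Lemma~\ref{lem:hard}(iv), $L(\eps)=N$ on these instances. The order $nL(\eps)^\kappa\eps^{-2}$ in Theorem~\ref{thm:main} is therefore attained simultaneously in $n$, $L(\eps)$ and $\eps$.
\end{remark}

The same construction transfers scalar lower bounds to randomized methods.

\begin{proposition}\label{prop:rand}
Let $h$ be a random function on $\R^n$ with $(\Lm/40)$-Lipschitz gradient, $h(0)=0$ and $h\ge-\bar\Delta$. Suppose that every algorithm using at most $Q\ge1$ values of $h$ finds a point with $\|\nabla h(x)\|\le2\eps$ with probability at most $\theta_0$. Consider a randomized method that uses at most $Q'$ evaluations and solves each instance of the refinement problem with probability at least $\theta_1$. Then $Q'\ge(\theta_1-\theta_0)NQ$.
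\end{proposition}

\begin{proof}
Let $r=40\eps/\Lm$ and $\bar h(x)=h(x)+\eps(\sqrt{r^2+\|x\|^2}-r)$. The added term is nonnegative, and its gradient is $(\Lm/40)$-Lipschitz with norm at most $\eps$. Also $\bar h(x)\ge\bar\Delta$ for $\|x\|\ge r+2\bar\Delta/\eps$. By Lemma~\ref{lem:trunc}, $\omega\circ\bar h$ is a well of depth $\bar\Delta$, and any point solving it has $\|\nabla h(x)\|\le2\eps$.

Build \eqref{hard} from $N$ independent copies of this well. For some $j$, the expected number of evaluations that depend on $g_j$ is at most $Q'/N$. By Markov's inequality, this number exceeds $Q$ with probability at most $Q'/(NQ)$. A scalar algorithm can place its own input in position $j$, sample the other wells itself, and simulate the method within a budget of $Q$ values. By Lemma~\ref{lem:hard}(iii), it succeeds with probability at least $\theta_1-Q'/(NQ)$. This quantity is thus at most $\theta_0$.
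\end{proof}

The scalar randomized bound of \cite{xia} has order $n\Lm\bar\Delta\eps^{-2}$ in high dimension. Any bound of this order in the distributional form above gives $\Omega(nN^\kappa E)$ for randomized methods with a fixed success probability $\theta_1>\theta_0$. Theorems~\ref{thm:main} and~\ref{thm:lower} do not rely on \cite{xia}.

\section{Conclusions}\label{sec:conc}

Table~\ref{tab} collects the evaluation bounds for making a whole list $\eps$-critical. In its first part, the initial list is fixed and $L(\eps)$ is the largest list size of the method in question. In its second part, a list of $N$ points is given.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}\hline
Method & Additional requirement & Evaluations\\\hline
\Strong\ \cite{ll} & \cite[Assumption 3]{ll} & $\cO(n^{q+1}L(\eps)\eps^{-2q})$\\
HOP with $p=1$ \cite{hop} & gradients & $\cO(L(\eps)\eps^{-2q})$\\
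\Deep\ (Theorem~\ref{thm:main}) & none & $\cO(nL(\eps)^\kappa\eps^{-2})$\\\hline
\Descent\ from every point & none & $\cO(nN\eps^{-2})$\\
\Refine\ (Proposition~\ref{prop:refine}) & none & $\cO(n(N+N^\kappa\eps^{-2}))$\\
Any deterministic method (Theorem~\ref{thm:lower}) & large $n$ & $\Omega(n(N+N^\kappa\eps^{-2}))$\\\hline
\end{tabular}
\caption{Worst-case evaluation bounds, with $\kappa=(q-2)/(q-1)$.}\label{tab}
\end{table}

The upper bounds concern a new algorithm; we do not claim them for \Strong\ itself. The finite differences rely on exact function values. We have not determined the optimal complexity when $n$ is below the range of Theorem~\ref{thm:lower}(ii).

\appendix
\section{Appendix: a chain function}

The function below is a variant of the chain of \cite{carmon}. The quadratic term confines the informative queries to a ball.

Fix a nondecreasing $C^2$ function $\Psi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\Lambda(\xi)=2\pi+4\arctan\xi$, so that $0<\Lambda<13$. For an orthonormal system $U=(u_1,\dots,u_T)$ in $\R^n$, define
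\begin{equation}\label{chain}
h_U(x)=2\pi+\tfrac12\|x\|^2-\sum_{t=1}^T\Psi(\xi_{t-1})\Lambda(\xi_t),\qquad \xi_0=1,\quad \xi_t=u_t^\top x .
\end{equation}

\begin{lemma}\label{lem:chain}
There is an absolute constant $\ell_0\ge1$ such that:
\begin{itemize}
\item[(i)] $\nabla h_U$ is $\ell_0$-Lipschitz, $h_U(0)=0$, and $h_U(x)\ge\frac12\|x\|^2-13T$;
\item[(ii)] if $u_t^\top x<1$ for some $t$, then $\|\nabla h_U(x)\|>1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The functions $\Psi$ and $\Lambda$ are bounded, together with their first two derivatives. As a function of $(\xi_1,\dots,\xi_T)$, the sum in \eqref{chain} therefore has a tridiagonal Hessian whose entries are bounded by an absolute constant. Since $U$ is orthonormal, $\|\nabla^2h_U\|$ is bounded by an absolute constant. At $x=0$ only the first term of the sum is nonzero, and it equals $2\pi$. Every term is at most $13$, which gives the lower bound.

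(ii) Let $t\ge1$ be the first index with $\xi_t<1$, so that $\Psi(\xi_{t-1})=1$. Then
\[
u_t^\top\nabla h_U(x)=\xi_t-\Lambda'(\xi_t)-\Psi'(\xi_t)\Lambda(\xi_{t+1})\le\xi_t-\frac4{1+\xi_t^2},
\]
where the term with $\Psi'$ is absent if $t=T$. If $-1\le\xi_t<1$, the right-hand side is less than $1-2=-1$. If $\xi_t<-1$, it is less than $\xi_t<-1$.
\end{proof}

\end{document}
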